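# Accuracy and Size of 2×2 Matrix Formulations of Soft Finger Friction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grasping force optimization usually models a soft finger by an ellipsoid, that is, by one 2×2 Hermitian matrix inequality. We determine the worst-case error of this model and the number of such blocks needed to reduce it. We assume a planar contact patch, isotropic Coulomb friction, and a known pressure distribution. A suitably placed ellipsoid is always within a factor $\sqrt2$ of the true law, and this constant is sharp. For relative error $\epsilon$, with auxiliary variables allowed, the worst-case number of blocks is $\epsilon^{-1/3}$ up to logarithmic factors. This is the square root of the number of point contacts needed. Polylogarithmically many blocks suffice for uniform or Hertzian pressure on a disc and for piecewise polynomial pressure on polygons.**

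***Index Terms*—Extended formulation, limit surface, optimal grasping, positive definite programming, second-order cone, soft finger contact.**

## I. Introduction

A robot hand holds an object only if the contact forces that it computes obey the friction law at the fingertips. Fast force optimization rests on writing this law as a cone constraint [1]–[4]. Helmke, Hüper, and Moore [1] reduced the constraint for a soft finger to a single complex Hermitian 2×2 block.

That block describes an ellipsoid, which is an approximation. A soft finger touches the object over a patch. The forces and moments that friction can supply there are bounded by the limit surface of [5], which depends on the whole pressure distribution. We ask how wrong one block can be, and how many blocks are needed to make the error small.

The ellipsoid has been compared numerically and experimentally with particular distributions [6], [7], and its shortcomings are documented in [8]. Polynomial replacements are fitted to data in [9]. The best guarantee for arbitrary pressure that we know of is John's factor $\sqrt3$, valid for every symmetric convex body in $\mathbb R^3$.

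Another approach replaces the patch by point contacts, at one block each. Mathematically, this is the coreset problem for the planar geometric median. Its worst-case size is $\epsilon^{-2/3}$ up to logarithmic factors [10]. Exact 2×2 formulations are known for closed convex semialgebraic sets in the plane [11] and for Nash-smooth, positively curved convex bodies [12]. They do not cover even the Hertzian limit surface, which is not semialgebraic.

For planar patches with isotropic friction and known pressure, we prove the following.

- One block always achieves the factor $\sqrt2$, and no smaller factor is possible in general. The usual ellipsoid, even after rescaling, has worst-case factor $\sqrt{10}$.
- For error $\epsilon$, $O(\epsilon^{-1/3}\log^4(1/\epsilon))$ blocks always suffice. For each $\epsilon$, some smooth distribution requires $\Omega(\epsilon^{-1/3}\log^{-1/2}(1/\epsilon))$ blocks, whatever auxiliary variables are used. This is the main result.
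- Uniform and Hertzian pressure on a disc need only $O(\log^2(1/\epsilon))$ blocks. Any fixed piecewise polynomial pressure on polygons needs only $O(\log^4(1/\epsilon))$. All of these require order $\epsilon^{-2/3}$ point contacts.

Several ideas are borrowed. The factor $\sqrt2$ is Lewis's theorem [13] for complex dimension two, applied to a complex norm that underlies planar friction. The treatment of distant pressure follows multipole methods [14]. Sharing variables among separated regions was used for polytopes in [15], [16]. The counting argument follows [17], [18]. The main new step is to show that Coulomb dissipation is always convex enough to permit sharing, however irregular the pressure is.

Section II sets up the constraints. Section III treats one block, and Section IV treats point contacts. The main result is proved in Section V. Structured pressures are studied in Section VI, and Section VII concludes.

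## II. Soft Finger Constraints

### A. Constraints: Background

*1) The Limit Set:* Identify the contact plane with $\mathbb C$. The normal force $f_0>0$ is spread according to a fixed probability measure $p$. We assume throughout that $p$ has a finite first moment and is not a point mass.

A sliding motion is described by $y=(u,\omega)\in\mathbb C\times\mathbb R$, the velocity at $x$ being $j(\omega x-u)$. With friction coefficient $\mu$, the dissipated power is $\mu f_0h_p(y)$, where

$$h_p(u,\omega)=\int|u-\omega x|\,dp(x).\tag{1}$$

This is a norm on $\mathbb R^3$. It is the support function of a symmetric convex body $Z_p$, and the admissible pairs of tangential force and torsional moment form the set $\mu f_0Z_p$ [5].

We use (1) for other finite measures $\nu$ too, and put

$$U_\nu(z)=h_\nu(z,1)=\int|z-x|\,d\nu(x).$$

*2) Models:* A *block* is an inequality $P(s)\succeq0$, where $P$ is an affine map into the real or complex Hermitian 2×2 matrices. A scalar inequality also counts as one block. A *$k$-block set* is a linear image of a set defined by $k$ blocks and any number of linear equations.

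A *model of distortion $D$* is a convex set $K$ with

$$K\subseteq Z_p\subseteq DK.\tag{2}$$

Suppose that each finger is constrained by such a model. Then every grasp that is accepted obeys the true friction law. Conversely, every grasp that obeys the true law with coefficients $\mu/D$ is accepted.

Throughout, $0<\epsilon\le1/2$ and $L=\log_2(1/\epsilon)$. The letters $c,C$ denote positive constants, which are absolute unless a subscript is shown.

### B. Working With the Dissipation

Let $S\ne\emptyset$ be defined by $k$ blocks $P_i$ and linear equations. Restrict to the affine hull of $S$, and compress each $P_i$ to its range at a relative interior point of $S$. The system is then strictly feasible. By conic duality [19], every affine function $\ell$ that is bounded below on $S$ satisfies

$$\ell(s)-\inf_S\ell=\sum_{i=1}^k\operatorname{tr}(P_i(s)B_i)\tag{3}$$

on that affine hull, for some $B_i\succeq0$.

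A *cost with $k$ blocks* is a function

$$g(y)=\inf\{t(s):\ \pi(s)=y,\ P_i(s)\succeq0,\ i=1,\dots,k\},$$

where $t,\pi,P_i$ are linear on a vector space and $\inf\emptyset=\infty$. The modulus of a complex linear expression is a cost with one block.

*Lemma II.1:* If a cost with $k$ blocks satisfies $h_p\le g\le(1+\epsilon)h_p$, then $Z_p$ has a $k$-block model of distortion $1+\epsilon$.

*Proof:* The set $K_g=\{w:\langle w,y\rangle\le g(y)\text{ for all }y\}$ lies between $Z_p$ and $(1+\epsilon)Z_p$. By (3), $w\in K_g$ if and only if $t-\langle w,\pi\rangle=\sum\operatorname{tr}(P_iB_i)$ on the span of the feasible cone, for some $B_i\succeq0$. These are linear equations in $(w,B)$. Take $K=K_g/(1+\epsilon)$. ∎

Costs can be added. They can also be *patched*, by forming

$$g(y)=\inf\Big\{\sum g_i(y_i):\ \sum y_i=y\Big\}.$$

In both cases the block counts add. If every $g_i\ge h_\nu$, then sublinearity shows that the patched cost satisfies

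$$h_\nu\le g\le\min_i g_i.\tag{4}$$

## III. The Elliptic Model

For $x_0\in\mathbb C$ and $\rho>0$, put

$$N(u,\omega)=\big(|u-\omega x_0|^2+\rho^2\omega^2\big)^{1/2}.$$

Then $\kappa N$ is the support function of the ellipsoid $|f|^2+f_3^2/\rho^2\le\kappa^2$, where $f$ is the tangential force and $f_3$ is its moment about $x_0$. This is the model of [1], with moments referred to $x_0$.

### A. The Usual Calibration

The usual choice places $x_0$ at the center of pressure and takes $\rho=\int|x-x_0|\,dp$.

*Theorem III.1:* With this choice, $N/\sqrt5\le h_p\le\sqrt2\,N$. Both constants are approached by the same sequence of distributions. Hence the worst-case distortion after rescaling is $\sqrt{10}$.

*Proof:* Let $x_0=0$. We have $h_p\le|u|+\rho|\omega|\le\sqrt2N$. Jensen's inequality gives $|u|\le h_p$, and so $\rho|\omega|\le h_p+|u|\le2h_p$. Thus $N^2\le5h_p^2$.

Now put mass $1-\theta$ at $1$ and mass $\theta$ at $-(1-\theta)/\theta$. As $\theta\to0$, we get $\rho\to2$ and $h_p\to|u-\omega|+|\omega|$. The two bounds are attained in the limit at $(1,1)$ and $(-2,1)$. ∎

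### B. A Calibration With the Best Worst Case

*Theorem III.2:* Let

$$r(x)=\sqrt{|x-x_0|^2+\rho^2},\qquad R=\int r\,dp.$$

Choose $(x_0,\rho)$ to minimize $R/\sqrt\rho$, and put $\kappa=R/(2\rho)$. Then

$$\kappa N\le h_p\le\sqrt2\,\kappa N.\tag{5}$$

For two equal point masses, no one-block model has distortion below $\sqrt2$.

*Proof:* The objective is at least $\sqrt\rho$ and at least $\rho^{-1/2}\int|x-x_0|\,dp$. Since $p$ is not a point mass, a minimizer exists. Translate it to $x_0=0$. The first-order conditions give

$$\int\frac xr\,dp=0,\qquad\int\frac{\rho^2}r\,dp=\int\frac{|x|^2}r\,dp=\frac R2.$$

Therefore

$$\int\frac{|u-\omega x|^2}{r}\,dp=\frac{R}{2\rho^2}N^2.$$

Since $|u-\omega x|\le Nr/\rho$, the left side is at most $Nh_p/\rho$. By the Cauchy–Schwarz inequality, it is at least $h_p^2/R$. This proves (5).

A bounded one-block set with interior in $\mathbb R^3$ is an ellipsoid. Because $Z_p$ is symmetric, centering the ellipsoid preserves (2). Thus some Euclidean norm $E$ satisfies $E\le h_p\le DE$.

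For equal masses at $\pm1$ and real $u$, we have $h_p=\max(|u|,|\omega|)$. The parallelogram law gives

$$2\ge E(1,1)^2+E(1,-1)^2=2E(1,0)^2+2E(0,1)^2\ge4/D^2.$$

The result follows. ∎

Smoothing the two masses shows that the constant is also sharp among smooth densities.

Setting $\omega=0$ in (5) gives $1/\sqrt2\le\kappa\le1$. After a change of origin and of the unit of length, we may therefore assume

$$\int\sqrt{1+|x|^2}\,dp\le2,\qquad h_p(y)\ge|y|/\sqrt2.\tag{6}$$

## IV. Approximation by Point Contacts

### A. Moment Matching

By Richter's theorem [20], the integrals of $d$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $d$ atoms. The atoms can be taken in any set that carries the measure. In the plane, $\binom{q+2}2$ atoms thus match all moments up to degree $q$.

*Lemma IV.1:* Let $\nu,\nu'$ be positive measures of mass $m$ on the disc $|x-x_0|\le s$, with equal moments up to degree $q$. Then $|U_\nu-U_{\nu'}|\le2ms$ everywhere. If $r=|z-x_0|\ge4s$, then

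$$|U_\nu(z)-U_{\nu'}(z)|\le8ms\,(2s/r)^q.$$

*Proof:* The first bound holds because $|z-x|$ is 1-Lipschitz in $x$. For the second, put $\zeta=(x-x_0)/(z-x_0)$ and expand

$$|z-x|=r(1-\zeta)^{1/2}(1-\bar\zeta)^{1/2}.$$

The terms of total degree $d$ have combined modulus at most $r(d+1)(s/r)^d\le r(2s/r)^d$. Those with $d>q$ sum to at most $4s(2s/r)^q$. Apply this to both measures. ∎

*Lemma IV.2:* Let $\nu$ have mass $m$ on a square of side $s$, and let $n\ge1$. There is a positive measure $\nu'$ of the same mass, with at most $Cn$ atoms, such that

$$\sup_z|U_\nu(z)-U_{\nu'}(z)|\le Cms\,n^{-3/2}.$$

The atoms can be taken in any set that carries $\nu$.

*Proof:* Assume that $m=s=1$ and that $n$ is a power of four. Start with $n$ equal disjoint squares, at depth zero. Split a square of depth $i$ into four whenever its mass exceeds $2^{i/2}/n$. At most $n2^{-i/2}$ squares are split at depth $i$, so the process ends with at most $Cn$ squares.

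On each final square, match moments up to degree three. Consider one of depth $i$ and side $\delta=2^{-i}n^{-1/2}$, whose center is at distance $r$ from $z$. By Lemma IV.1, it contributes an error of at most

$$C2^{-i/2}n^{-3/2}(1+r/\delta)^{-3}.$$

The last factor has a bounded sum over a square grid. Summing over $i$ gives the claim. ∎

### B. Recovering Pressure From Dissipation

*Lemma IV.3:* Fix a smooth function $\phi$ supported inside the unit square. For a square $Q$ of side $\delta\le1$, let $\phi_Q$ be the translated and dilated copy of $\phi$ on $Q$. Let $\sigma$ be a finite signed measure with finite first moment and $|U_\sigma(z)|\le\eta(1+|z|)$. If $Q$ lies in the disc of radius $b$, then

$$\Big|\int\phi_Q\,d\sigma\Big|\le C_{\phi,b}\,\eta/\delta.$$

*Proof:* Put $\psi_1=-(4\pi^2)^{-1}|x|^{-1}*\Delta\phi$ and $\psi=\Delta\psi_1$. These functions are smooth and decay like $|x|^{-3}$ and $|x|^{-5}$. We have $\Delta|x|=|x|^{-1}$, and the Fourier transform of $|x|^{-1}$ is $2\pi/|\xi|$. Integration by parts gives

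$$|x|*\psi=|x|^{-1}*\psi_1=\phi.$$

With $z_Q$ the lower left corner of $Q$, scaling and Fubini's theorem give

$$\int\phi_Q\,d\sigma=\delta^{-3}\int U_\sigma(z)\,\psi\big((z-z_Q)/\delta\big)\,dz.$$

The bound follows. ∎

### C. The Number of Point Contacts

A *model with $n$ point contacts* is a set $Z_\nu$, where $\nu$ is a positive measure with $n$ atoms. The next theorem refines the planar case of [10] and serves as our benchmark.

*Theorem IV.1:* Every $Z_p$ has a model of distortion $1+\epsilon$ with at most $C\epsilon^{-2/3}$ point contacts. If $p$ has a density bounded below by a positive constant on some square, at least $c_p\epsilon^{-2/3}$ are necessary.

*Proof:* Assume (6), and apply Lemma IV.2 to the part of $p$ in the unit disc. For the rest, use

$$|u-\omega x|=|x|\,|\omega-u/x|,$$

and apply the lemma to the image of $|x|\,dp$ under $x\mapsto1/x$. This image has mass at most two and is carried by the punctured disc, so its atoms can be mapped back. The total error in $h_p$ is at most $Cn^{-3/2}(|u|+|\omega|)$. Rescale the weights and use (6).

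Conversely, suppose that $\nu$ has $n$ atoms. The given square contains a subsquare $Q$ of side $\delta\asymp n^{-1/2}$ with no atom in its interior. Apply Lemma IV.3 to $p-\nu$ with a nonzero $\phi\ge0$. This gives $\delta^2\le C_p\epsilon/\delta$, as required. ∎

## V. The Number of Blocks in the Worst Case

We first construct a cost for a probability measure $\nu$ on the unit disc. Write $h=h_\nu$, $U=U_\nu$, and $\tau=\sqrt\epsilon$.

The construction uses about $\epsilon^{-1/3}$ regions, each with its own list of about $\epsilon^{-1/3}$ nearby point contacts. The saving comes from letting many regions evaluate their lists with the same blocks.

### A. Subdivision

Start from the square $[-4,4]^2$. Split a square $Q$ of side $\delta$ into four whenever

$$\delta\,\nu(5Q)>\tau,\tag{7}$$

where $5Q$ is the concentric closed square of side $5\delta$. Call the final squares *leaves*.

At side $\delta$, at most $\min(64\delta^{-2},36\delta/\tau)$ squares are split. Summing over dyadic $\delta$ shows that there are at most $C\tau^{-2/3}=C\epsilon^{-1/3}$ leaves. All have side greater than $\tau/2$, so only $O(L)$ sizes occur.

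Unless the initial square is the only leaf, the parent of each leaf satisfies (7). Hence a leaf of side $\delta$ and center $z_Q$ has

$$\nu\{x:|x-z_Q|\le8\delta\}>\tau/(2\delta).\tag{8}$$

For each leaf $Q$ we form two atomic measures.

*1) Near Pressure:* Apply Lemma IV.2 to the restriction of $\nu$ to $5Q$. Since (7) fails, we obtain a measure

$$\nu_Q=\sum_{i=1}^Ja_{Qi}\,\delta_{x_{Qi}},\qquad a_{Qi}\ge0,\quad J\le C\epsilon^{-1/3},$$

with error at most $C\tau(\epsilon^{-1/3})^{-3/2}=C\epsilon$. Zero weights let us use the same $J$ for all leaves. The atoms lie in $5Q$, so

$$U_{\nu_Q}\le5\tau\quad\text{on }Q.\tag{9}$$

*2) Far Pressure:* The rest of the unit disc is covered by $O(L)$ dyadic square shells around $5Q$. Cut each shell into a bounded number of pieces, each inside a disc whose center is at least four radii from $Q$. On each piece, match moments up to degree $\lceil L\rceil$. This gives a measure $\varphi_Q$ with $O(L^3)$ atoms.

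By Lemma IV.1, there is a number $E\le C\epsilon$, common to all leaves, with

$$|U-U_{\nu_Q}-U_{\varphi_Q}|\le E\quad\text{on }Q.\tag{10}$$

### B. Separating the Leaves

Let $\ell\le h$ be a linear function on $\mathbb R^3$. Call a leaf $Q$ *active for $\ell$* if $U(z)<\ell(z,1)+10\tau$ for some $z\in Q$.

*Lemma V.1:* The leaves can be divided into $O(L)$ classes so that, for every linear $\ell\le h$, each class has at most one active leaf.

*Proof:* Group the leaves by side $\delta$ and by their two grid indices modulo $1000$. There are $O(L)$ groups, and the centers in a group are at least $1000\delta$ apart. Join two leaves of a group if both are active for some common $\ell$.

If $Q$ and $Q'$ are joined, there are $z\in Q$ and $z'\in Q'$ with

$$U(z)+U(z')-2U\Big(\frac{z+z'}2\Big)<20\tau.\tag{11}$$

We claim that no third center $z_{Q''}$ of the group sees $z_Q$ and $z_{Q'}$ at an angle of $60^\circ$ or more. Suppose that one does. For $|x-z_{Q''}|\le8\delta$, the vectors $a=z-x$ and $b=z'-x$ have length at least $900\delta$ and form an angle of at least $45^\circ$. Therefore

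$$|a|+|b|-|a+b|\ge\min(|a|,|b|)\,(2-2\cos22.5^\circ)>100\delta.$$

The left side is nonnegative for every $x$, and its integral against $\nu$ is the left side of (11). By (8), that integral exceeds $50\tau$. This contradiction proves the claim.

Now let $Q$ be joined to both $Q'$ and $Q''$. In the triangle of centers, the angles at $z_{Q'}$ and $z_{Q''}$ are below $60^\circ$. So the angle at $z_Q$ exceeds $60^\circ$. Each leaf thus has at most five neighbors, and six colors suffice for each group. ∎

### C. Sharing the Blocks

For a class $\mathcal C$, define the cost

$$G_{\mathcal C}(y)=\inf\Bigg\{\sum_{Q\in\mathcal C}\big(h_{\varphi_Q}(y_Q)+E\omega_Q\big)+\sum_{i=1}^J\Big|\sum_{Q\in\mathcal C}a_{Qi}(u_Q-\omega_Qx_{Qi})\Big|\Bigg\}.\tag{12}$$

The infimum is over decompositions $y=\sum y_Q$, where $y_Q=(u_Q,\omega_Q)$, $\omega_Q\ge0$, and $u_Q\in\omega_QQ$. This uses $O(|\mathcal C|L^3)+J$ blocks.

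The sum over $Q$ stands inside the modulus. Cancellation could therefore make (12) too small. The next lemma rules this out.

*Lemma V.2:* We have $G_{\mathcal C}\ge h$ everywhere. On the cone over each $Q\in\mathcal C$, we have $G_{\mathcal C}\le h+2E\omega$.

*Proof:* For the upper bound, take a single nonzero $y_Q$ and use (10).

For the lower bound, choose a linear $\ell\le h$ with $\ell(y)=h(y)$. By Lemma V.1, there is a leaf $Q^*\in\mathcal C$ such that no other leaf of $\mathcal C$ is active. By the triangle inequality, the last sum in (12) is at least

$$h_{\nu_{Q^*}}(y_{Q^*})-\sum_{Q\ne Q^*}h_{\nu_Q}(y_Q).$$

By (9) and (10), the whole expression in (12) is then at least

$$h(y_{Q^*})+\sum_{Q\ne Q^*}\big(h(y_Q)-10\tau\omega_Q\big).$$

The leaves in this sum are not active. So the expression is at least $\sum_Q\ell(y_Q)=h(y)$. ∎

The reflected costs $G_{\mathcal C}(-y)$ cover the same leaves for $\omega<0$. It remains to cover the four convex cones

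$$\pm\operatorname{Re}u\ge4|\omega|,\qquad\pm\operatorname{Im}u\ge4|\omega|.\tag{13}$$

Let $\nu'$ match the moments of $\nu$ up to degree $\lceil L\rceil$. On each cone (13), use the cost $h_{\nu'}+8\epsilon|\omega|$. It has $O(L^2)$ blocks and, by Lemma IV.1, lies between $h$ and $h+16\epsilon|\omega|$ there.

Patching all these costs gives, by (4), a cost $g$ with $O(\epsilon^{-1/3}L^3)$ blocks such that

$$h_\nu\le g\le h_\nu+C\epsilon|\omega|.\tag{14}$$

### D. Counting Models

*Lemma V.3:* Let $\mathcal F$ be a family of symmetric convex bodies in the ball of radius three in $\mathbb R^3$. Suppose that each has a $k$-block model of distortion $1+\epsilon$. Suppose also that any two support functions differ by more than $C_1\epsilon$ somewhere on the unit sphere, where $C_1$ is a sufficiently large absolute constant. Then

$$\log|\mathcal F|\le Ck^2\log(2k/\epsilon).$$

*Proof:* Fix a finite $\epsilon$-net $Y$ of the unit sphere. Let $K$ be a model for a member of $\mathcal F$, with support function $H$. Choose a finite $W\subset K$ whose support function is within $\epsilon$ of $H$ on $Y$. By (3), there are positive semidefinite matrices of size at most two with

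$$H(y)-\langle w,y\rangle=\sum_{i=1}^k\operatorname{tr}(A_i(w)B_i(y)),\qquad w\in W,\ y\in Y.\tag{15}$$

We first make these matrices bounded. Fix $i$, and compress both families to the sum of the ranges of the $A_i(w)$. Let $\bar A$ maximize the determinant over their convex hull. Apply a congruence to the $A_i$, and the inverse congruence to the $B_i$, so that $\bar A=I$. Maximality gives $\operatorname{tr}A_i(w)\le2$. Each term of (15) is at most six, so $\operatorname{tr}B_i(y)=\operatorname{tr}(\bar AB_i(y))\le6$. Pad with zeros to restore size two.

Consider the bounded-entry vectors

$$v(y)=(H(y),y,B_1(y),\dots,B_k(y))\in\mathbb R^{4k+4}.$$

Select among them a basis $v_1,\dots,v_d$ of their span with maximal volume. By Cramer's rule, each $v(y)$ is a combination of this basis with coefficients of modulus at most one. Round the coordinates of each $v_i$ to multiples of $\epsilon/k^2$, obtaining $\tilde v_i$. The number of possible rounded lists is at most $(Ck^2/\epsilon)^{(4k+4)^2}$.

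Call $(w,A)$ admissible if $|w|\le3$, $A_i\succeq0$, and $\operatorname{tr}A_i\le2$. Such a pair defines a linear functional

$$\lambda_{w,A}(H,y,B)=H-\langle w,y\rangle-\sum\operatorname{tr}(A_iB_i).$$

Rounding changes its value by at most $C_2\epsilon/k$. Let $\tilde K$ consist of those $w$ for which some admissible $(w,A)$ satisfies $|\lambda_{w,A}(\tilde v_i)|\le C_2\epsilon/k$ for all $i$. This set depends only on the rounded list.

By (15), $W\subseteq\tilde K$. Conversely, for $w\in\tilde K$ and its witness $A$, we have $|\lambda_{w,A}(v(y))|\le16C_2\epsilon$ for every $y\in Y$. Hence $\langle w,y\rangle\le H(y)+16C_2\epsilon$.

The list therefore determines the support function of the body to within $C\epsilon$. For large $C_1$, distinct members of $\mathcal F$ have distinct lists. ∎

### E. Main Result

*Theorem V.1:* Let $0<\epsilon\le1/2$ and $L=\log_2(1/\epsilon)$.

1. For every planar pressure distribution $p$ with finite first moment that is not a point mass, $Z_p$ has a model of distortion $1+\epsilon$ with at most $C\epsilon^{-1/3}L^4$ blocks.
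2. There is a distribution on the unit square, depending on $\epsilon$, for which every such model has at least $c\,\epsilon^{-1/3}L^{-1/2}$ blocks. Its density is smooth on the square and lies between $1/2$ and $3/2$.

*Proof:* For the first part, assume (6). Let $p_0$ be the restriction of $p$ to the unit disc. For $1\le i\le\lceil L\rceil$, let $p_i$ be its restriction to $2^{i-1}<|x|\le2^i$.

Rescale each nonzero $p_i$ to a probability measure on the unit disc and apply (14). This gives a cost exceeding $h_{p_i}$ by at most $C\epsilon\,2^ip_i(\mathbb C)|\omega|$. By (6), $\sum2^ip_i(\mathbb C)\le4$.

The remaining pressure has mass at most $2\epsilon$. For it, replace $|u-\omega x|$ by $|u|+|\omega||x|$. After integration, this uses two blocks and adds at most $4\epsilon|u|$.

The sum of all these costs has $O(\epsilon^{-1/3}L^4)$ blocks. By (6), it lies between $h_p$ and $(1+C\epsilon)h_p$. Replace $\epsilon$ by $\epsilon/C$ and apply Lemma II.1.

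For the second part, we may assume that $\epsilon$ is small. Fix a nonzero smooth $\phi$ supported inside the unit square, with $|\phi|\le1/2$ and $\int\phi=0$. Divide that square into $\delta^{-2}$ squares $Q$ of side $\delta$, and consider the densities

$$1+\sum_Qs_Q\phi_Q,\qquad s_Q=\pm1.$$

If two of them differ on $Q$, their integrals against $\phi_Q$ differ by $2\delta^2\int\phi^2$. By Lemma IV.3, the corresponding support functions differ by at least $c\delta^3$ somewhere on the unit sphere.

Choose $\delta\asymp\epsilon^{1/3}$ with $c\delta^3>C_1\epsilon$. There are $2^{\delta^{-2}}$ densities. If all have $k$-block models, Lemma V.3 gives

$$c\,\epsilon^{-2/3}\le Ck^2\log(2k/\epsilon).$$

The result follows. ∎

## VI. Structured Pressure Distributions

The densities used for the lower bound oscillate at scale $\epsilon^{1/3}$. For the standard contact models, far fewer blocks suffice.

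### A. Analytic Pieces

Fix $0<\gamma\le1/2$. Let $Q$ be a rectangle, written as $[0,d_1]\times[0,d_2]$ in orthonormal coordinates, with $d_1,d_2\le1$. Call a real function *$M$-regular on $Q$* if it extends holomorphically to $|x_i|<d_i/\gamma$ with all second derivatives bounded by $M$.

A cost *represents* $F$ on $Q$ *within* $\eta$ if it is infinite outside the cone over $Q$ and satisfies $F(z)\le g(z,1)\le F(z)+\eta$ on $Q$.

*Lemma VI.1:* Let $F=F_1+\dots+F_n$, where $F_i$ is $M$-regular on $Q_i$. Suppose that $\nabla^2F\succeq C_0n\gamma MI$ at some point of $Q=\bigcap Q_i$, where $C_0$ is a sufficiently large absolute constant. Then $F$ is represented on $Q$ within $CnM\epsilon$ by a cost with $CnL^2$ blocks. In one variable, $CnL$ blocks suffice.

*Proof:* Consider one summand, in its own coordinates, and put $t_i=x_i/d_i$. Let $F^\flat=\sum_{|\alpha|\ge3}a_\alpha t^\alpha$ be the part of its Taylor series above degree two. Cauchy's estimates give

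$$|a_\alpha|\le Md_id_l\,\gamma^{|\alpha|-2}\quad\text{whenever }t_it_l\text{ divides }t^\alpha.\tag{16}$$

Truncation at a degree $q=O(L)$ gives a polynomial $T$ within $M\epsilon$ of $F^\flat$.

The auxiliary variable is a linear functional $\Lambda$ on polynomials of degree at most $q$. We set $\omega=\Lambda(1)$ and $u=\Lambda(z)$, and require $0\le\Lambda(t_i)\le\Lambda(1)$. For $|\beta|\le q-2$ and $\lambda\in\{x_1,x_2,x_1+x_2,x_1-x_2\}$, we also require

$$\Lambda\big(t^\beta(\lambda-b)^2\big)\ge0,\qquad\Lambda\big((1-t^\beta)(\lambda-b)^2\big)\ge0\quad\text{for all }b\in\mathbb R.\tag{17}$$

Each condition (17) is one real 2×2 block. There are $O(L^2)$ of them, and evaluation at any point of the rectangle satisfies them all.

Let $\Lambda(1)=1$, $\bar x=\Lambda(x)$, and $V=\Lambda(|x-\bar x|^2)$. By (17) and polarization,

$$\big|\Lambda\big(t^\beta(x_i-\bar x_i)(x_l-\bar x_l)\big)\big|\le V.$$

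The first-order Taylor remainder of $t^\alpha$ at $\bar t$ is a combination of terms $t^\beta(t_i-\bar t_i)(t_l-\bar t_l)$ with $t_it_l$ dividing $t^\alpha$. Its coefficients have total modulus at most $|\alpha|^2$. Hence (16) gives

$$|\Lambda(T)-T(\bar x)|\le C_3\gamma MV.$$

It follows that $\Lambda(T+C_3\gamma M|x|^2)$ is minimized, for given $\bar x$, by evaluation at $\bar x$. Adding $M\epsilon\,\omega$, we have represented $F^\flat+C_3\gamma M|x|^2$ within $2M\epsilon$.

Do this for each summand. What remains of $F$ is a quadratic polynomial. By the Schwarz lemma, the Hessian of $F_i$ varies by at most $C\gamma M$ on $Q_i$. So for large $C_0$ the remaining quadratic is convex, and two more blocks represent it.

In one variable, (17) has only $O(L)$ conditions. ∎

### B. Polygonal and Circular Patches

*Theorem VI.1:*

1. Suppose that $p$ has a density that is polynomial on each of finitely many triangles and zero elsewhere. Then $Z_p$ has a model of distortion $1+\epsilon$ with at most $C_pL^4$ blocks.
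2. Suppose that $p$ has density proportional to $(1-|x|^2)^a$ on the unit disc, where $a\ge0$. Then $C_aL^2$ blocks suffice. However, $Z_p$ has no exact formulation by finitely many linear matrix inequalities of any size.

The cases $a=0$ and $a=1/2$ are uniform and Hertzian pressure.

*Proof:* In both parts $h_p(y)\ge c_p|y|$. By Lemma II.1, it is enough to exceed $h_p$ by at most $C_p\epsilon|y|$.

*1) Polygons:* Scale the support into the unit disc, and treat the cones (13) as before. The Hessian of $U_p$ at $z$ is $\int ee'/|z-x|\,dp(x)$, where $e$ is a unit vector normal to $z-x$. Hence $\nabla^2U_p\succeq c_pI$ on $[-4,4]^2$.

If $\varpi$ is a homogeneous polynomial of degree $d$, then

$$\operatorname{div}_x\big((x-z)\varpi(x-z)|x-z|\big)=(d+3)\,\varpi(x-z)|x-z|.$$

Expand the density about $z$, apply the divergence theorem on each triangle, and integrate along the edges. This writes $U_p$ as a sum of a fixed number $n$ of terms

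$$F_i=w\sqrt{t^2+w^2}\,\Pi_1(t,w)+w^3\operatorname{arsinh}(t/|w|)\,\Pi_2(t,w).$$

Here $\Pi_1,\Pi_2$ are polynomials, and $(t,w)$ are orthonormal coordinates of $z$ along and across an edge, centered at one of its ends.

Let $0<|t_0|,|w_0|\le8$. Each $F_i$ extends holomorphically to $|t-t_0|<|t_0|/8$, $|w-w_0|<|w_0|/8$. There $|t^2+w^2|$ is comparable to $|t|^2+|w|^2$, and $w\operatorname{arsinh}(t/w)$ is bounded. Direct differentiation shows that the second derivatives are bounded by a constant $M=M_p$.

Choose $\gamma$ so small that $C_0n\gamma M\le c_p$. For each $F_i$, draw the lines

$$t=\pm\epsilon(1+\gamma/8)^l,\qquad w=\pm\epsilon(1+\gamma/8)^l,\qquad l=0,1,\dots$$

Outside the strips $|t|<\epsilon$ and $|w|<\epsilon$, the function $F_i$ is $M$-regular on each resulting rectangle that meets $[-4,4]^2$.

The $O_p(L)$ relevant lines cut that square into $O_p(L^2)$ cells. On each cell outside all the strips, Lemma VI.1 represents $U_p$ with $O_p(L^2)$ blocks. These cells come within $C_p\epsilon$ of every point of the square.

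Patch their costs with their reflections, with the costs for (13), and with the cost $|u|$ on $\omega=0$. The last equals $h_p$ on its domain. Since $U_p$ is 1-Lipschitz, it fills the strips with error $C_p\epsilon|\omega|$. This proves the first part.

*2) Discs:* Now $h_p(u,\omega)=H(|u|,|\omega|)$, where $H$ is sublinear and nondecreasing in both nonnegative arguments. It suffices to approximate $H$ on the quadrant, since two more blocks then bound $|u|$ and $|\omega|$.

Put $f_1(r)=H(r,1)$ and $f_2(r)=H(1,r)$ for $0\le r<1$. Integration along chords through $r$ gives

$$f_1''(r)=c_a\int_0^\pi\sin^2\theta\,(1-r^2\sin^2\theta)^{a+1/2}\,d\theta.$$

The binomial expansion of $|1-rx|$ gives

$$f_2(r)=\sum_{l\ge0}\binom{1/2}{l}^2\frac{l!}{(a+2)_l}\,r^{2l}={}_2F_1\big(-\tfrac12,-\tfrac12;a+2;r^2\big).$$

These coefficients are positive and $O(l^{-4})$. Thus both functions are holomorphic in the unit disc, and their second derivatives are bounded there and bounded below by a positive constant on $[0,1)$.

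For small $\gamma=\gamma_a$, Lemma VI.1 applies on every interval $[r,r+\gamma(1-r)]$. A chain of $O_a(L)$ such intervals covers $[0,1-\epsilon]$, and each needs $O(L)$ blocks. Patch the costs for $f_1$ and $f_2$. Sublinearity and Lipschitz continuity fill the remaining gap about the diagonal with error $O_a(\epsilon)$.

Finally, an exact formulation would make $Z_p$ semialgebraic, and hence $f_2$ algebraic. Its continuation along $r=js$ is asymptotic to a nonzero multiple of $s\log s$ as $s\to\infty$ [21, §15.8]. An algebraic function has a Puiseux expansion at infinity and cannot grow in this way. ∎

## VII. Conclusion

For planar patches with isotropic Coulomb friction and known pressure, one 2×2 block has worst-case distortion exactly $\sqrt2$. That guarantee is obtained by changing only the center and axes of the ellipsoid, so it is available to the algorithm of [1] at no extra cost per iteration. Error $\epsilon$ requires $\epsilon^{-1/3}$ blocks in the worst case, up to logarithmic factors, and only polylogarithmically many for the pressures of Section VI.

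Our upper and lower bounds differ by a power of $\log(1/\epsilon)$. The constructions also add auxiliary variables and linear equations, and their constants are large, so we claim a reduction in the number of blocks and not in running time. Curved patches, anisotropic friction, and pressure distributions that change with the load are not covered.
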